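# OPTIMAL SCALING OF THE RANDOM WALK METROPOLIS WITHOUT STATIONARITY: THE 0.234 RULE ALONG A SINGLE RUN ON A SMOOTH TARGET

Claude

*Autonomous unpublished manuscript*

### Abstract

The 0.234 acceptance rule is derived for chains in equilibrium, but it is applied to chains that may need exponential time to get there. We show that for smooth targets equilibrium is not needed. Let the log-density on $\mathbb R^d$ have a Hessian that is bounded uniformly in $d$, let the chain start at any point of density at least $e^{-O(d)}$, and let the Gaussian proposal have variance of order $1/d$. To any fixed accuracy, and with probability at least $1-e^{-d}$, the classical formulae for the acceptance probability and the expected squared jump hold at all but $O(d)$ of the first $\exp(c\sqrt d)$ states visited. The squared gradient at the current state replaces the Fisher information. The order $d$ is sharp, and no convexity, product structure or concentration is assumed. In runs much longer than $d$, a typical stretch of $O(d)$ iterations follows the Langevin diffusion at the classical speed. In such runs, batchwise tuning to acceptance rate 0.234 asymptotically matches, in total squared jump, an oracle that picks the best permitted variance at each visited state.

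*Keywords:* Random walk Metropolis; optimal scaling; transient phase; local equilibrium; adaptive MCMC

2020 Mathematics Subject Classification: Primary 60J22; Secondary 65C05, 60F17

## 1. Introduction

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$. From the state $x$, the *random walk Metropolis* (RWM) with proposal variance $s$ draws $y=x+\sqrt s\,Z$, where $Z$ is standard Gaussian, and moves to $y$ with probability $1\wedge\pi(y)/\pi(x)$. The usual advice is to adjust $s$ until about 23.4% of the proposals are accepted.

The reasoning behind this advice is as follows. For a smooth high-dimensional target, the log acceptance ratio at $x$ is roughly Gaussian, with variance $s|\nabla U(x)|^2$ and mean $-s\Delta U(x)/2$. Suppose that

$$|\nabla U(x)|^2\approx\Delta U(x). \tag{1}$$

With $\mu=\sqrt s\,|\nabla U(x)|$, the acceptance probability is then about $2\Phi(-\mu/2)$, and the expected squared jump is proportional to $\mu^2\Phi(-\mu/2)$. This is largest at $\mu_{\rm opt}\approx2.38$, where the acceptance probability is $a_{\rm opt}\approx0.234$.

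The two sides of (1) have the same mean under $\pi$, and this is how stationarity enters the theory. In practice, however, tuning takes place before the chain is known to have converged. On a nonconvex target the chain may spend the entire run in a region of exponentially small $\pi$-measure, about which equilibrium calculations say nothing.

In this article we prove that, when the Hessian of $U$ is bounded, the dynamics enforce a suitable form of (1) by themselves. Outside $O(d)$ exceptional iterations the classical formulae hold along the run, whether or not the chain has mixed. We deduce a Langevin approximation and an optimality theorem for the 0.234 rule, neither of which assumes stationarity.

### 1.1. Existing results in and out of equilibrium

Roberts, Gelman and Gilks [17] obtained the rule for stationary chains on product targets. It was extended to rescaled products [5], Gibbs fields [8], perturbations of Gaussian measures [15], elliptical targets [20], and dependent targets satisfying sparsity and concentration hypotheses [21]. See [10] for a recent unified treatment of product targets. The rule can fail when a few directions dominate the curvature [6]. A state-dependent version is derived for ridged targets in [7].

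Our starting point is Sherlock [19], who gave coordinate-free criteria for a stationary chain. His *shell conditions* ask that $|\nabla U|$ and $\Delta U$ each concentrate under $\pi$. He also requires that the Hessian vary little over one jump, and that no eigenvalue dominate its trace. We keep only a uniform analogue of the last requirement. This may seem to conflict with [20], where failure of a shell condition pushes the optimal rate below 0.234. That result concerns one fixed scale averaged over all of $\pi$, whereas ours concerns the best scale where the chain actually is.

The transient phase has been analysed for Gaussian targets [9], for product targets [11, 12], and for perturbations of Gaussian measures [14]. The closest work is that of Jourdain, Lelièvre and Miasojedow [11, 12]. They derive a nonlinear diffusion whose coefficients depend on the two sides of (1), and they study its convergence to the target. These analyses rest on closed limiting equations, which are not available for a general target. For smooth strongly log-concave targets the RWM mixes rapidly [2], so equilibrium results soon apply. Without convexity, Langevin Monte Carlo is known to reach small relative Fisher information in polynomial time [3]. That result is related to ours in spirit, but it does not concern acceptance rates or their optimisation.

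Our strategy is borrowed from the superexponential estimates of hydrodynamic limit theory [13], in which a Dirichlet form bound is converted into a bound on occupation times. The ingredient supplied here is a dimension-free bound of this kind for the RWM that needs no spectral gap.

### 1.2. Outline of this article

Section 2 fixes notation and Section 3 states the results. Section 4 verifies the conditions for a class of nonconvex targets, and Section 5 discusses the scope of the conclusions. All proofs are in Appendix A.

## 2. Notation

### 2.1. The chain

The chain starts at a deterministic point $X_0=x_0$. At step $n$ it proposes $X_n+\sqrt{s_n}Z_n$, and accepts if $\Theta_n$ is smaller than the ratio of target densities. The $Z_n\sim N(0,I_d)$ and the $\Theta_n\sim{\rm Unif}(0,1)$ are all independent. The variance $s_n$ is measurable with respect to $\mathcal F_n:=\sigma(Z_j,\Theta_j:j<n)$. The run has length $N$.

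We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard Gaussian distribution function, and $\pi(f)$ for $\int f\pi$. In asymptotic statements $d\to\infty$, and everything not declared fixed may depend on $d$.

### 2.2. Derivatives of the target

Throughout, $U=-\log\pi$ is twice continuously differentiable. We put $g(x):=|\nabla U(x)|$, and denote the eigenvalues of $\nabla^2U(x)$ by $\beta_1(x),\dots,\beta_d(x)$. They may have either sign.

### 2.3. Local acceptance rate and expected squared jump

For a state $x$ and a variance $t$, define

$$W_t(x):=U(x)-U(x+\sqrt tZ),\qquad \alpha_t(x):=\mathbb E[1\wedge e^{W_t(x)}],\qquad S_t(x):=\mathbb E[t|Z|^2(1\wedge e^{W_t(x)})].$$

The expectations are over $Z$ only. The $\pi$-means of $\alpha_t$ and $S_t$ are the acceptance rate and the expected squared jump distance of the stationary theory.

For $a\in(0,1)$ let $\mu_a:=-2\Phi^{-1}(a/2)$. Since the Gaussian hazard rate is increasing, $\mu^2\Phi(-\mu/2)$ increases strictly up to its maximiser $\mu_{\rm opt}$ and decreases strictly afterwards. We set $a_{\rm opt}:=2\Phi(-\mu_{\rm opt}/2)$.

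## 3. Theoretical results

### 3.1. Fundamental results

**Condition 1.** (Curvature of the target.) *There are $L,\Lambda>0$ with $L\le\Lambda\le Ld$ such that, for all $x$,*

$$\max_i|\beta_i(x)|\le L,\qquad \sum_i|\beta_i(x)|\le\Lambda .$$

The quantity $\eta:=(L/\Lambda)^{1/2}\in[d^{-1/2},1]$ measures eccentricity. Any target whose Hessian has operator norm at most $L$ satisfies Condition 1 with $\Lambda=Ld$ and $\eta=d^{-1/2}$.

**Condition 2.** (Proposal variances.) *For some $\kappa\ge1$, every $s_n$ lies in $\mathcal R:=[1/(\kappa\Lambda),\,\kappa/\Lambda]$. The random vector $(s_0,\dots,s_{N-1})$ takes at most $e^A$ values.*

A fixed variance, or any deterministic schedule, has $A=0$. Each binary tuning decision adds at most $\log2$ to $A$. The starting point enters only through

$$F:=\log^+\frac{(\Lambda/d)^{d/2}}{\pi(x_0)}.$$

If $L$ is bounded and $\pi(x_0)\ge e^{-O(d)}$, then $F=O(d)$.

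**Definition 1.** A point $x$ is *$\varepsilon$-regular* if $g(x)^2\le2\Lambda$ and, for every $t\in(0,\kappa/\Lambda]$,

$$\mathbb E\left|W_t(x)+\sqrt t\,Z\cdot\nabla U(x)+\tfrac12t\,g(x)^2\right|\le\varepsilon. \tag{2}$$

The map $w\mapsto1\wedge e^w$ is 1-Lipschitz, and ${\rm var}\,|Z|^2=2d$. So at an $\varepsilon$-regular point, for all these $t$ simultaneously,

$$\left|\alpha_t(x)-2\Phi\!\left(-\tfrac12\sqrt t\,g(x)\right)\right|\le\varepsilon,\qquad 
\left|\frac{S_t(x)}{td}-2\Phi\!\left(-\tfrac12\sqrt t\,g(x)\right)\right|\le\varepsilon+\sqrt{2/d}. \tag{3}$$

These are the classical formulae. They describe the variance in use, and also the variances that might have been used instead.

**Theorem 1.** *Assume Conditions 1 and 2. There are $C,c>0$, depending only on $\kappa$, such that for all $\varepsilon\in(0,1]$ and $u>0$, with probability at least $1-e^{-u}$,*

$$\#\{0\le n<N: X_n\text{ is not }\varepsilon\text{-regular}\}\le \frac{C}{\varepsilon^3}\,(d+F+A+u)+\frac C\varepsilon\, e^{-c\varepsilon^2/\eta}\,N. \tag{4}$$

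Suppose that $\Lambda=Ld$, that $F+A=O(d)$ and that $\varepsilon$ is fixed. With $u=d$, the bound is $O(d)$ for all $N\le\exp(c\varepsilon^2\sqrt d)$. This order cannot be improved.

**Proposition 1.** *Let $\pi$ be standard Gaussian, with $L=1$, $\Lambda=d$ and $x_0=0$. For any schedule of variances, with probability at least $1-e^{-d/14}$, no $X_n$ with $n\le d/4$ is $\frac14$-regular.*

The squared jump is a meaningful criterion because it gives the speed of a limiting diffusion. The next result shows that this remains true out of equilibrium.

**Theorem 2.** *Assume Condition 1 with $\Lambda=Ld$, Condition 2 with $\kappa$ fixed, and $(d+F+A)/N\to0$. Fix $T>0$, put $m=\lceil Td\rceil$, and let $k$ be uniform on $\{0,\dots,N-m\}$, independently of the chain.*

(a) *In probability,*

$$\Lambda^{-1/2}\max_{k\le n\le k+m}|g(X_n)-g(X_k)|\to0 .$$

(b) *On an extension of the probability space there is a solution of*

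$$\mathrm dY_v=-\tfrac12\nabla U(Y_v)\,\mathrm dv+\mathrm dB_v,\qquad Y_0=X_k,$$

*driven by a Brownian motion independent of $X_k$, such that in probability*

$$\sqrt{\frac Ld}\,\max_{k\le n\le k+m}|X_n-Y_{\sigma_n}|\to0,\qquad\text{where }\ \sigma_n:=\sum_{j=k}^{n-1}2s_j\Phi\!\left(-\tfrac12\sqrt{s_j}\,g(X_k)\right).$$

Part (a) says that a shell condition for the gradient holds on a typical stretch of the run, even when it fails under $\pi$. In part (b), take $L$ fixed and $s_n=\ell^2/d$. The root mean square error per coordinate then vanishes, and the diffusion runs at speed $2\ell^2\Phi(-\ell\sqrt I/2)$ per $d$ iterations. This is the speed found in [17], now with $I=g(X_k)^2/d$.

### 3.2. Optimality of the acceptance rate 0.234

The best variance at a regular point is close to $\mu_{\rm opt}^2/g(x)^2$, provided that this value is permitted. The next condition prevents it from being too large.

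**Condition 3.** (Confinement.) *There are $x_*\in\mathbb R^d$ and $\rho\ge1$ such that $|x-x_*|\le\rho d/\sqrt\Lambda$ whenever $g(x)^2\le\Lambda$.*

When $\Lambda=Ld$, the nearly critical points must lie in a ball of radius $\rho\sqrt{d/L}$. Their number and arrangement are unrestricted.

**Corollary 1.** *Assume Conditions 1–3 with $\kappa\ge100\rho^2$, and let $\delta>0$. There are $C,c>0$, depending only on $\kappa,\rho,\delta$, such that the following holds for $N\le e^{c/\eta}$ with probability at least $1-e^{-d}$. For all but $C(d+F+A)$ indices $n<N$, every maximiser $t$ of $S_t(X_n)$ over $(0,\kappa/\Lambda]$ satisfies*

$$|\sqrt t\,g(X_n)-\mu_{\rm opt}|\le\delta,\qquad|\alpha_t(X_n)-a_{\rm opt}|\le\delta .$$

We now consider a user who sees only the acceptances. The following scheme is a constant-gain version of the batch adaptation in [18]. Start from a deterministic $s_0\in\mathcal R$, and hold the variance constant during batches of $M$ iterations. After each batch, multiply it by $e^\gamma$ if the proportion accepted exceeded $a$, and by $e^{-\gamma}$ otherwise. Then project it onto $\mathcal R$.

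We compare the squared distance travelled with what the best variance at each visited state would have offered:

$${\rm Eff}:=\frac{\sum_{n<N}|X_{n+1}-X_n|^2}{\sum_{n<N}\max_{t\in\mathcal R}S_t(X_n)} .$$

**Theorem 3.** *Assume Condition 1, fix $\kappa\ge1$ and $a\in(0,1)$, and run the scheme above. Suppose that*

$$\eta\to0,\qquad M\to\infty,\qquad\gamma\to0,\qquad M\eta/\gamma\to0,\qquad (d+F)/N\to0 .$$

(a) *If $a=a_{\rm opt}$, then ${\rm Eff}\to1$ in probability.*

(b) *Suppose that Condition 3 holds with $\rho$ fixed, and that $\kappa$ is large enough in terms of $a$ and $\rho$. Then, in probability, the proportion of accepted proposals tends to $a$ and*

$${\rm Eff}\to\frac{a\,\mu_a^2}{a_{\rm opt}\,\mu_{\rm opt}^2}.$$

*This limit is less than 1 unless $a=a_{\rm opt}$.*

When $\Lambda=Ld$, one may take $M=\lceil d^{1/6}\rceil$ and $\gamma=d^{-1/6}$. Theorems 2 and 3 place no upper bound on $N$.

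## 4. Example

Fix $K$, and consider the targets

$$U(x)=\tfrac12|x|^2+\Psi(x),\qquad|\nabla\Psi|\le K\sqrt d,\qquad\|\nabla^2\Psi\|_{\rm op}\le K .$$

*Curvature.* Condition 1 holds with $L=K+1$ and $\Lambda=Ld$.

*Confinement.* Since $g(x)\ge|x|-K\sqrt d$, Condition 3 holds with $x_*=0$ and $\rho=L+K\sqrt L$.

*Starting point.* From $K\sqrt d\,|x|\le|x|^2/4+K^2d$ we obtain

$$\frac1{\pi(x_0)}=\int e^{U(x_0)-U(x)}\,\mathrm dx\le4^d\exp\left(\tfrac34|x_0|^2+2K^2d\right).$$

Hence $F=O(d)$ whenever $|x_0|=O(\sqrt d)$.

All the results of Section 3 therefore apply. The class includes finite-range interactions $\Psi=\sum_i\psi_i(x_i,\dots,x_{i+p})$ with uniformly bounded first and second derivatives. These are analogues of the Markov targets in [19], with no homogeneity required.

It also includes regression posteriors with a Gaussian prior and $\Psi=\sum_i\psi_i(z_i\cdot x)$. Here we need $O(d)$ observations, a design matrix of bounded operator norm, and bounded $\psi_i'$ and $\psi_i''$. Nonconvex losses such as Student's are allowed.

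### 4.1. A target with two phases

Take $\Psi(x)=d\,\psi(|x|/\sqrt d)+{\rm const}$, with $\psi$ smooth and compactly supported in $(0,\infty)$. Choose $\psi$ so that $r^2/2+\psi(r)-\log r$ has exactly two global minima $r_1<r_2$, both nondegenerate.

By Laplace's method, the law of $g^2/d$ under $\pi$ converges to a law that charges both $r_1^{-2}$ and $r_2^{-2}$. The shell conditions of [19] therefore fail. An annulus of width of order $\sqrt d$ and of exponentially small mass separates the two phases, so the RWM with variance of order $1/d$ mixes exponentially slowly.

Theorem 3 nevertheless applies as soon as $N/d\to\infty$. The best variance depends on the phase the chain is in, but the best acceptance rate does not.

## 5. Discussion

For targets of bounded curvature and vanishing eccentricity, the 0.234 rule describes an individual run. It holds outside a number of iterations governed by the dimension and the starting density, however long the mixing time may be. One consequence is that agreement with the classical acceptance curve is no evidence of convergence.

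The results have the following limits.

- Optimality refers to the squared jump, or equivalently the diffusion speed, at the states actually visited and within a bounded range of variances. We make no claim about mixing times.
- The exceptional iterations in Theorem 1 are not asserted to be the first ones.
- The constants grow exponentially in $\kappa$.
- Our proposals are Gaussian and Condition 1 is a global bound, so the results do not contain those of [19].
- Adaptation at every iteration can make $A$ of order $N$, and (4) is then uninformative.
- The scheme in Theorem 3 is a tuning procedure. With constant gain it need not preserve $\pi$ exactly.

## Appendix A. Proofs

Replacing $x$ by $\sqrt\Lambda\,x$ leaves $\eta$, $F$ and all the statements unchanged. We therefore assume from now on that

$$\Lambda=1,\qquad L=\eta^2,\qquad\mathcal R=[1/\kappa,\kappa].$$

Then $|\Delta U|\le1$, and the Hilbert–Schmidt norm of $\nabla^2U$ is at most $\eta$. Unless stated otherwise, $C$ and $c$ depend only on $\kappa$ and may change from line to line.

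### A.1. Some preliminary results

Let $Q_tf(x):=\mathbb Ef(x+\sqrt tZ)$, and put

$$b_t:=Q_tU-U=\tfrac12\int_0^tQ_v\Delta U\,\mathrm dv .$$

**Lemma 1.** *For all $x$ and all $t,t'\in[0,\kappa]$:*

(a) $|b_t-b_{t'}|\le|t-t'|/2$, *and in particular* $|b_t|\le t/2$;

(b) $|\nabla b_t|\le2\eta\sqrt t$;

(c) $\mathbb E|\nabla U(x+\sqrt tZ)-\nabla U(x)|^2\le5\eta^2t$;

(d) $W_t(x)=-\sqrt t\,Z\cdot\nabla U(x)-b_t(x)+R$, *where* $\mathbb ER=0$ *and* $\mathbb ER^2\le5\eta^2t^2$;

(e) $\alpha_t(x)\ge\alpha_*:=\frac12e^{-3\kappa}$.

*Proof.* Part (a) follows from $|\Delta U|\le1$.

A nonnegative function $f$ with $L'$-Lipschitz gradient satisfies $|\nabla f|^2\le2L'f$. Applying this to $f=b_t+t/2\in[0,t]$, with $L'=2\eta^2$, gives (b).

The vector in (c) has mean $\nabla b_t(x)$. By the Gaussian Poincaré inequality, its total variance is at most $t\eta^2$. This proves (c).

As a function of $Z$, the remainder $R$ has gradient $-\sqrt t\,(\nabla U(x+\sqrt tZ)-\nabla U(x))$. So (d) follows from (c) and the Poincaré inequality.

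For (e) we symmetrise, as in [2]. Let $\tilde W$ be the average of the log ratios at $Z$ and at $-Z$. One of these two ratios is at least $-|\tilde W|$, and $\mathbb E|\tilde W|\le t/2+\sqrt5\,t\le3\kappa$ by (a) and (d). Jensen's inequality gives $\alpha_t\ge\frac12\mathbb Ee^{-|\tilde W|}\ge\alpha_*$. ∎

### A.2. Thin sets

Put $\omega:=1/(1+g^2)$. We call a Borel set $G$ *$(K,r)$-thin* if, for every bounded locally Lipschitz $f$,

$$\pi(f^2\mathbf 1_G)\le K\,\pi(\omega|\nabla f|^2)+r\,\pi(f^2). \tag{5}$$

Under unions the parameters add.

For a locally bounded vector field $V$, let $V^*$ denote the locally bounded function, when it exists, such that $\pi(V\cdot\nabla f)=\pi(fV^*)$ for all compactly supported Lipschitz $f$. If $V$ is $C^1$, then $V^*=V\cdot\nabla U-\operatorname{div}V$. The following criterion uses an exponential weight in the manner of Agmon [1].

**Lemma 2.** *Let $\zeta$ be locally Lipschitz. Suppose that, almost everywhere on $\{\zeta>0\}$,*

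$$V^*\ge1,\qquad|V|^2\le K\omega,\qquad|V\cdot\nabla\zeta|\le\delta .$$

*Then $\{\zeta\ge1\}$ is $(16K,\,4e^{-1/(2\delta)})$-thin.*

*Proof.* Put $\nu=1/(2\delta)$. We may assume that $\nu\ge1$, since otherwise $4e^{-\nu}>1$ and (5) is trivial. Let

$$r_0=\frac1{e^\nu-1},\qquad\varphi=r_0\left(e^{\nu(\zeta\wedge1)}-1\right)_+ .$$

Then $0\le\varphi\le1$, with $\varphi=0$ on $\{\zeta\le0\}$ and $\varphi=1$ on $\{\zeta\ge1\}$. Also $|V\cdot\nabla\varphi|\le\frac12(\varphi+r_0)$ almost everywhere.

Test the definition of $V^*$ against $\chi f^2\varphi$, where the cutoff $\chi$ increases to 1 and $\|\nabla\chi\|_\infty\to0$. The term containing $\nabla\chi$ vanishes in the limit, because $\varphi V$ is bounded. Hence

$$\begin{aligned}\pi(f^2\varphi)&\le2\pi\big(|f|\varphi|V||\nabla f|\big)+\tfrac12\pi\big(f^2(\varphi+r_0)\big)\\
&\le\tfrac34\pi(f^2\varphi)+4K\pi(\omega|\nabla f|^2)+\tfrac12r_0\pi(f^2).\end{aligned}$$

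Rearrange, and use $2r_0\le4e^{-\nu}$. ∎

Next we pass from gradients to the Metropolis kernel $P_s$ with variance $s$. Let $q_s$ be the $N(0,sI_d)$ density, and set

$$p_s(x,y):=q_s(y-x)\big(1\wedge e^{U(x)-U(y)}\big),\qquad\Gamma(x):=\int p_s(x,y)(f(y)-f(x))^2\,\mathrm dy .$$

The Dirichlet form is $\mathcal E_s(f):=\pi(f^2)-\pi(fP_sf)=\frac12\pi(\Gamma)$.

**Lemma 3.** *If $G$ is $(K,r)$-thin with $K\ge1$, then for all $s\in\mathcal R$ and all bounded measurable $f$,*

$$\pi(f^2\mathbf 1_G)\le CK\,\mathcal E_s(f)+Cr\,\pi(f^2).$$

*Proof.* Let $\tilde f(x)=\alpha_s(x)^{-1}\int p_s(x,y)f(y)\,\mathrm dy$. This function is bounded. It is also locally Lipschitz, since $\alpha_s\ge\alpha_*$ and the local Lipschitz constant of $p_s(\cdot,y)$ is integrable in $y$. Jensen's inequality gives $(\tilde f-f)^2\le\Gamma/\alpha_*$.

For almost every $x$,

$$\nabla\tilde f(x)=\frac1{\alpha_s(x)}\int p_s(x,y)\big(f(y)-\tilde f(x)\big)\left(\frac{y-x}s+\mathbf 1_{\{U(y)>U(x)\}}\nabla U(x)\right)\mathrm dy .$$

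A mean minimises squared error, so $\int p_s(x,y)(f(y)-\tilde f(x))^2\mathrm dy\le\Gamma(x)$. Take the inner product of the last display with a fixed unit vector, apply the Cauchy–Schwarz inequality, and use $p_s(x,y)\le q_s(y-x)$. This gives a bound with no factor of $d$:

$$|\nabla\tilde f|^2\le\alpha_*^{-2}\,\Gamma\,(2/s+2g^2),\qquad\text{so that}\qquad\omega|\nabla\tilde f|^2\le C\Gamma .$$

Finally, $\pi(f^2\mathbf 1_G)\le2\pi((f-\tilde f)^2)+2\pi(\tilde f^2\mathbf 1_G)$. Apply (5) to $\tilde f$, and note that $\pi(\tilde f^2)\le2\pi(f^2)+C\mathcal E_s(f)\le C\pi(f^2)$. ∎

**Lemma 4.** *Assume Conditions 1 and 2. If $G$ is $(K,r)$-thin with $K\ge1$, then with probability at least $1-e^{-u}$,*

$$\sum_{n<N}\mathbf 1_G(X_n)\le CK(d+F+A+u)+CrN .$$

*Proof.* Write the conclusion of Lemma 3 as $\pi(f^2\mathbf 1_G)\le K'\mathcal E_s(f)+r'\pi(f^2)$, with $K'\ge2$.

*Step 1: a stationary chain with a deterministic schedule.* The operator $P_s$ is positive semidefinite on $L^2(\pi)$, as observed in [4]. Indeed, its rejection part is a nonnegative multiplier, $q_s$ is a positive definite function, and

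$$\pi(x)\wedge\pi(y)=\int_0^\infty\mathbf 1_{\{\pi(x)>z\}}\mathbf 1_{\{\pi(y)>z\}}\,\mathrm dz .$$

Let $h=\exp(\mathbf 1_G/(2K'))$. For bounded $f$,

$$\pi(fP_sf)\le\pi\left(f^2\Big(1+\frac{r'-\mathbf 1_G}{K'}\Big)\right)\le\Big(1+\frac{2r'}{K'}\Big)\pi\left(f^2\Big(1-\frac{\mathbf 1_G}{K'}\Big)\right)\le e^{2r'/K'}\pi(f^2h^{-2}).$$

Hence the positive semidefinite operator $hP_sh$ has norm at most $e^{2r'/K'}$, for every $s\in\mathcal R$.

Consider a chain started from $\pi$, with a deterministic schedule. Let $H$ be the number of its first $N'\le N$ states that lie in $G$. Then

$$\mathbb Ee^{H/K'}=\big\langle h,(hP_{s_0}h)\cdots(hP_{s_{N'-2}}h)h\big\rangle_\pi\le e^{(1+2r'N)/K'} .$$

Therefore, for $z>0$,

$$\mathbb P(H>1+2r'N+K'z)\le e^{-z}. \tag{6}$$

*Step 2: a point start.* Let $n_0=\lceil2(d+u+1)/\alpha_*\rceil$. We may assume that $N>n_0$, since the lemma is otherwise trivial. Let $E$ be the event that at least $d$ of the first $n_0$ proposals are accepted. For any schedule, adaptive or not, Lemma 1(e) and the exponential Markov inequality give

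$$\mathbb P(E^c)\le e^d\big(1-\alpha_*(1-e^{-1})\big)^{n_0}\le e^{-u-1}.$$

Now fix a deterministic schedule and a set $J\subset\{0,\dots,n_0-1\}$ with $|J|\ge d$. Bound each rejection probability by 1, and each $p_s(x,y)$ by $q_s(y-x)\pi(y)/\pi(x)$. The ratios telescope. So, on the event that $J$ is the set of acceptance times, $X_{n_0}$ has sub-density at most

$$q_{\sum_{j\in J}s_j}(y-x_0)\frac{\pi(y)}{\pi(x_0)}\le\Big(\frac\kappa d\Big)^{d/2}\frac{\pi(y)}{\pi(x_0)}\le\kappa^{d/2}e^F\pi(y).$$

Sum over $J$, and use the Markov property together with (6). This gives

$$\mathbb P\Big(E,\ \sum_{n_0\le n<N}\mathbf 1_G(X_n)>1+2r'N+K'z\Big)\le2^{n_0}\kappa^{d/2}e^{F-z}. \tag{7}$$

*Step 3: adaptation.* For each of the at most $e^A$ possible schedules, run a chain with that deterministic schedule, using the same variables $(Z_n,\Theta_n)$. The adaptive chain coincides with one of these chains. So (7) holds for it with an extra factor $e^A$.

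Take $z=A+F+n_0+\frac d2\log\kappa+u+1$, and count the first $n_0$ states as visits. The total failure probability is at most $2e^{-u-1}\le e^{-u}$. ∎

### A.3. Proofs of Theorem 1, Corollary 1 and Proposition 1

*Proof of Theorem 1.* We may assume that $\eta\le c_1\varepsilon$ for a small constant $c_1=c_1(\kappa)$. Otherwise $\varepsilon^2/\eta\le1/c_1$, and the last term in (4) exceeds $N$ once $C$ is large.

For $t\in(0,\kappa]$ define

$$D_t:=\omega\,(tg^2-2b_t)=t-\omega\,(t+2b_t),\qquad V_t:=\int_0^tQ_v\nabla U\,\mathrm dv .$$

The function $D_t$ measures the failure of (1), with the Laplacian averaged over one jump. The field $V_t$ is $C^1$, with $\operatorname{div}V_t=2b_t$. By Lemma 1(b), $|V_t-t\nabla U|\le C\eta$. Moreover $|\nabla\omega|\le2\eta^2\omega^2g$, and

$$(\omega V_t)^*=D_t+\omega\,(V_t-t\nabla U)\cdot\nabla U-\nabla\omega\cdot V_t .$$

These facts and Lemma 1(a), (b) give

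$$|(\omega V_t)^*-D_t|\le C\eta,\qquad|\omega V_t|^2\le C\omega,\qquad|\nabla D_t|\le C\eta . \tag{8}$$

Put $\varepsilon'=\varepsilon/6$. For either choice of sign, apply Lemma 2 with

$$\zeta=\pm2D_t/\varepsilon'-1,\qquad V=\pm4\omega V_t/\varepsilon'.$$

On $\{\zeta>0\}$ we have $V^*\ge2-C\eta/\varepsilon\ge1$, by the choice of $c_1$. By (8), the other hypotheses hold with $K=C\varepsilon^{-2}$ and $\delta=C\eta\varepsilon^{-2}$.

Let $G$ be the union of the sets $\{|D_t|\ge\varepsilon'\}$, where $t$ runs over $1$ and the multiples of $\varepsilon'$ in $(0,\kappa]$. Then $G$ is $(C\varepsilon^{-3},\,C\varepsilon^{-1}e^{-c\varepsilon^2/\eta})$-thin. By Lemma 4, it remains to show that every $x\notin G$ is $\varepsilon$-regular.

At such a point $D_1<1/3$, so $g^2-1<(1+g^2)/3$. Thus $g^2<2$. It follows that $t\mapsto tg^2-2b_t$ is 3-Lipschitz. This function vanishes at 0 and has modulus at most $3\varepsilon'$ on the grid. Its modulus is therefore at most $6\varepsilon'=\varepsilon$ on all of $[0,\kappa]$. By Lemma 1(d), the left side of (2) is at most $\varepsilon/2+\sqrt5\,\kappa\eta\le\varepsilon$. ∎

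**Lemma 5.** *Under Condition 3, the set $\{g\le1/(4\rho)\}$ is $(128\rho^2,\,4e^{-1/(16\rho^2\eta^2)})$-thin.*

*Proof.* Take $\zeta=2-4\rho g$ and $V=-2(x-x_*)/d$. On $\{\zeta>0\}$ we have $g<1/(2\rho)$, so $|V|\le2\rho$ by Condition 3. Hence, on this set,

$$V^*\ge2-2\rho g\ge1,\qquad|V|^2\le8\rho^2\omega,\qquad|V\cdot\nabla\zeta|\le8\rho^2\eta^2 .$$

Now apply Lemma 2. ∎

*Proof of Corollary 1.* Let $x$ be $\varepsilon$-regular with $g(x)>1/(4\rho)$. As $t$ runs over $(0,\kappa]$, the values $\mu=\sqrt t\,g(x)$ cover $(0,2.5]$, which contains $\mu_{\rm opt}$. By (3),

$$\big|g(x)^2S_t(x)/d-2\mu^2\Phi(-\mu/2)\big|\le2\kappa(\varepsilon+\sqrt2\,\eta).$$

By strict unimodality and (3), there is an $\varepsilon_0=\varepsilon_0(\kappa,\delta)$ such that every maximiser satisfies both conclusions whenever $\varepsilon,\eta\le\varepsilon_0$.

If $\eta\le\varepsilon_0$, apply Theorem 1 with $\varepsilon=\varepsilon_0$, and Lemmas 4 and 5, each with $u=d+1$. For $c$ small, the terms proportional to $N$ are bounded. If $\eta>\varepsilon_0$, then $N\le e^{c/\varepsilon_0}$ and the claim is trivial. ∎

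*Proof of Proposition 1.* We work in the original units. At $t=1/d$, the variable inside the modulus in (2) has mean $(|x|^2/d-1)/2$. A $\frac14$-regular point therefore has $|x|^2\ge d/2$.

Since $(1\wedge e^w)e^{-w}\le1$, the process $2^{-n}\exp(|X_n|^2/2)$ is a nonnegative supermartingale, and it starts at 1. The probability of reaching $\{|x|^2\ge d/2\}$ by time $d/4$ is thus at most $(2/e)^{d/4}\le e^{-d/14}$. ∎

### A.4. Proof of Theorem 2

Here $L=1/d$, so part (b) asserts that the error is $o_{\mathbb P}(d)$. Constants may now depend on $T$. Put $T'=\kappa(T+1)$. By Theorem 1 with $u=d$, for each fixed $\varepsilon$ the expected proportion of states that are not $\varepsilon$-regular tends to 0. In particular, $g(X_k)^2\le2$ with probability tending to 1.

*Step 1: the coupling.* We split each proposal along the gradient, as in [19] and [16]. Let $e_n=\nabla U(X_n)/g(X_n)$, or a fixed unit vector if $g(X_n)=0$. Put $\xi_n=Z_n\cdot e_n$ and $\mu_n=\sqrt{s_n}\,g(X_n)$. Let $I_n$ be the acceptance indicator, and define

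$$\bar I_n=\mathbf 1\{\log\Theta_n<-\mu_n\xi_n-\mu_n^2/2\},\qquad Z_n'=Z_n+(\xi_n'-\xi_n)e_n,$$

where the $\xi'_n$ are new independent standard Gaussians. Enlarge the filtration to include the auxiliary variables of earlier steps.

Given $(\mathcal F_n,\xi_n,\Theta_n)$, the vector $Z_n'$ is standard Gaussian. Set $\tau_n=\sum_{j=k}^{n-1}s_j\bar I_j$. For $k\le n<k+m$, join the increments $\sqrt{s_n}\,\bar I_nZ_n'$ by independent Brownian bridges over the intervals $[\tau_n,\tau_{n+1}]$. Continue the path independently after time $\tau_{k+m}\le T'd$. Each segment is conditionally Brownian, given its length and everything before it. So the result is a Brownian motion $B$ independent of $X_k$. Let $Y$ be the solution driven by $B$.

We can now write

$$X_{n+1}-X_n=-\tfrac12\nabla U(X_n)(\tau_{n+1}-\tau_n)+B_{\tau_{n+1}}-B_{\tau_n}+R_n+R_n', \tag{9}$$

where

$$R_n=\sqrt{s_n}\,(I_n-\bar I_n)Z_n,\qquad R_n'=\sqrt{s_n}\,\bar I_n\big(\xi_n-\xi_n'+\tfrac12\mu_n\big)e_n .$$

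Gaussian integration gives

$$\mathbb E[\bar I_n\mid\mathcal F_n]=2\Phi(-\mu_n/2),\qquad\mathbb E[\bar I_n\xi_n\mid\mathcal F_n]=-\mu_n\Phi(-\mu_n/2).$$

Thus $R_n'$ has conditional mean zero. Its conditional second moment is at most $C$, because $\mu^2\Phi(-\mu/2)$ is bounded.

Let $\epsilon_n=\mathbb P(I_n\ne\bar I_n\mid\mathcal F_n)^{1/2}$. By the Cauchy–Schwarz inequality, applied for the first bound in one direction at a time,

$$|\mathbb E[R_n\mid\mathcal F_n]|\le C\epsilon_n,\qquad\mathbb E[|R_n|^2\mid\mathcal F_n]\le Cd\,\epsilon_n .$$

By (2), $\epsilon_n^2\le\varepsilon$ whenever $X_n$ is $\varepsilon$-regular. Since $k$ is uniform and $\varepsilon$ is arbitrary, $\mathbb E\sum_{n=k}^{k+m-1}\epsilon_n=o(d)$. Doob's inequality now gives

$$\mathbb E\max_{k\le n\le k+m}\Big|\sum_{j=k}^{n-1}(R_j+R_j')\Big|=o(d). \tag{10}$$

*Step 2: continuity.* The martingale $|B_v|^2-dv$ has variance $2dv^2$. Fix $\theta\in(0,1]$, and apply Doob's inequality on finitely many intervals of length $\theta d$. With probability tending to 1, $|B_v-B_{v'}|\le6\sqrt\theta\,d$ whenever $v,v'\le T'd$ and $|v-v'|\le\theta d$.

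On this event for $\theta=1$, and when $g(X_k)^2\le2$, Gronwall's inequality gives $|Y_v-Y_0|\le Cd$ for $v\le T'd$. Hence $g(Y_v)\le C$. So, with probability tending to 1 and with $C$ independent of $\theta$,

$$|Y_v-Y_{v'}|\le C\sqrt\theta\,d\qquad(v,v'\le T'd,\ |v-v'|\le\theta d). \tag{11}$$

*Step 3: comparison of the paths.* Let $n(v)$ be the index with $\tau_{n(v)}\le v<\tau_{n(v)+1}$, and put

$$\hat Y_v=X_k-\tfrac12\int_0^v\nabla U(X_{n(v')})\,\mathrm dv'+B_v .$$

Let $\mathcal D$ be the supremum of $|\hat Y_v-X_n|$ over $k\le n<k+m$ and $v\in[\tau_n,\tau_{n+1}]$, together with the final pair $n=k+m$, $v=\tau_{k+m}$. By (9), $\mathcal D$ is at most the sum of three terms:

- the maximum in (10);
- the largest oscillation of $B$ over an interval of length $\kappa$ in $[0,T'd]$, which is $o_{\mathbb P}(d)$ by Step 2;
- $\kappa\max_n\bar I_ng(X_n)$, whose second moment is at most $Cm$.

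Hence $\mathcal D=o_{\mathbb P}(d)$. Since

$$|Y_v-\hat Y_v|\le\frac1{2d}\int_0^v\big(|Y_{v'}-\hat Y_{v'}|+\mathcal D\big)\,\mathrm dv',$$

Gronwall's inequality yields

$$\max_{k\le n\le k+m}|X_n-Y_{\tau_n}|\le e^{T'/2}\mathcal D=o_{\mathbb P}(d). \tag{12}$$

*Step 4: the gradient norm is nearly constant.* Let $\mathcal T_v$ be the Langevin semigroup, which is symmetric on $L^2(\pi)$. Let $f=g\wedge3$, which is $(1/d)$-Lipschitz. By synchronous coupling, $\mathcal T_vf$ is $(C/d)$-Lipschitz for $v\le T'd$.

Fix $\theta'\in(0,T']$, put $v=\theta'd$, and define

$$D=\mathcal T_vf-f,\qquad V=-\tfrac12\int_0^v\nabla\mathcal T_{v'}f\,\mathrm dv' .$$

Then $|V|\le C$ and $|\nabla D|\le C/d$. Symmetry of the semigroup and Dynkin's formula give $V^*=D$.

For fixed $\varepsilon$, apply Lemma 2 with the field $\pm2V/\varepsilon$ and with $\zeta=\min(\pm2D/\varepsilon-1,\,3-g)$. It shows that $\{|D|\ge\varepsilon,\ g\le2\}$ is $(C\varepsilon^{-2},o(1))$-thin. By Lemma 4, $D(X_k)\to0$ in probability.

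The martingale representation $f(Y_v)-\mathcal T_vf(Y_0)=\int_0^v\nabla\mathcal T_{v-v'}f(Y_{v'})\cdot\mathrm dB_{v'}$ shows that this difference has variance at most $C/d$. Therefore $f(Y_v)-f(Y_0)\to0$ in probability. The same holds for $g$, because $g(Y_0)\le\sqrt2$ with probability tending to 1.

Apply this at the multiples of $\theta d$, use (11) between them, and let $\theta\to0$. We obtain $\sup_{v\le T'd}|g(Y_v)-g(Y_0)|\to0$ in probability. Together with (12), this proves (a).

*Step 5: the clock.* The process $\tau_n-\sum_{j=k}^{n-1}2s_j\Phi(-\mu_j/2)$ is a martingale with bounded increments. With part (a), this gives $\max_n|\tau_n-\sigma_n|=o_{\mathbb P}(d)$. Part (b) now follows from (11) and (12). ∎

### A.5. Proof of Theorem 3

Constants may now depend on $a$. Eventually $N\ge d\ge\eta^{-2}$, so $\gamma N/M\to\infty$. We may therefore discard an incomplete last batch and write $N=JM$.

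Each batch produces one binary decision, so Condition 2 holds with $A\le N/M=o(N)$. By Theorem 1, for each fixed $\varepsilon$ the expected proportion of states that are not $\varepsilon$-regular tends to 0.

*Step 1: the scheme tracks its target.* Let $t_a(x)$ be the projection of $\mu_a^2/g(x)^2\in(0,\infty]$ onto $\mathcal R$, and put $y=\log t_a$. Then $y$ is a Lipschitz function of $g$. By Lemma 1(c),

$$\mathbb E|g(X_{n+1})-g(X_n)|+\mathbb E|y(X_{n+1})-y(X_n)|\le C\eta . \tag{13}$$

Fix $\delta>0$, and let $\delta'=\min_\pm|2\Phi(-\frac12\mu_ae^{\pm\delta/2})-a|>0$. Let $\hat a_j$ be the proportion accepted in batch $j$. Call the batch *faithful* if

$$\big|\hat a_j-2\Phi\big(-\tfrac12\sqrt{s_{jM}}\,g(X_{jM})\big)\big|<\delta' .$$

By the martingale variance bound, (3) and (13), the expectation of the left side, averaged over $j$, is at most $M^{-1/2}+\varepsilon+CM\eta+o(1)$. Since $\varepsilon$ is arbitrary, the expected proportion of unfaithful batches tends to 0.

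Put $z_j=|\log s_{jM}-y(X_{jM})|\le2\log\kappa$, and take $d$ so large that $\gamma<\delta$. Suppose that $\log s_{jM}>y(X_{jM})+\delta$. Then $t_a(X_{jM})<\kappa$, so $t_a(X_{jM})\ge\mu_a^2/g(X_{jM})^2$. Hence $s_{jM}\,g(X_{jM})^2>\mu_a^2e^\delta$, and a faithful batch lowers $\log s$ by exactly $\gamma$. The case $\log s_{jM}<y(X_{jM})-\delta$ is symmetric. In every case $\log s$ moves by at most $\gamma$. Therefore

$$z_{j+1}^2\le z_j^2-2\gamma z_j+\gamma^2+4\gamma\delta+C\gamma\mathbf 1\{j\text{ unfaithful}\}+C|y(X_{(j+1)M})-y(X_{jM})| .$$

Sum over $j<J$, take expectations, and divide by $2\gamma J$. By (13),

$$\frac1J\sum_{j<J}\mathbb Ez_j\le\frac C{\gamma J}+\frac\gamma2+2\delta+\frac{CM\eta}\gamma+o(1)=2\delta+o(1).$$

Since $\delta$ is arbitrary, another use of (13) gives

$$\frac1N\sum_{n<N}\mathbb E\big|\log s_n-\log t_a(X_n)\big|\to0 . \tag{14}$$

*Step 2: efficiency.* Let $h(t,x)=2t\,\Phi(-\frac12\sqrt t\,g(x))$. On $\mathcal R$ this is bounded and Lipschitz in $\log t$, uniformly in $x$. By unimodality, it is maximised over $\mathcal R$ at $t_{a_{\rm opt}}(x)$.

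The variables $|X_{n+1}-X_n|^2-S_{s_n}(X_n)$ are martingale differences with variance at most $Cd^2$. Also $S_t\le\kappa d$ everywhere. Thus (3) and (14) give

$$\frac1{Nd}\sum_{n<N}|X_{n+1}-X_n|^2=\frac1N\sum_{n<N}h(t_a(X_n),X_n)+o_{\mathbb P}(1),$$

$$\frac1{Nd}\sum_{n<N}\max_{t\in\mathcal R}S_t(X_n)=\frac1N\sum_{n<N}h(t_{a_{\rm opt}}(X_n),X_n)+o_{\mathbb P}(1).$$

At a regular point, $h(t_{a_{\rm opt}}(x),x)\ge h(1,x)\ge2\Phi(-1/\sqrt2)$. So the second average is bounded away from zero with probability tending to 1. This proves (a).

For (b), Theorem 1 and Lemmas 4 and 5 show that $g(X_n)^2\in[1/(16\rho^2),2]$ for all but a vanishing proportion of the indices. Choose $\kappa$ so large that $\mu_a^2/g^2$ and $\mu_{\rm opt}^2/g^2$ lie in $\mathcal R$ for all such values of $g^2$. At these indices,

$$h(t_a(X_n),X_n)=\frac{a\mu_a^2}{g(X_n)^2},\qquad h(t_{a_{\rm opt}}(X_n),X_n)=\frac{a_{\rm opt}\mu_{\rm opt}^2}{g(X_n)^2}.$$

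Their ratio does not depend on $n$, which gives the limit of ${\rm Eff}$.

At the same indices, $2\Phi(-\frac12\sqrt{t_a(X_n)}\,g(X_n))=a$. By (3), (14) and the martingale variance bound, the proportion of accepted proposals therefore tends to $a$. ∎
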